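\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,upgreek}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\gap}{\mathcal R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Convergence of parametric Wasserstein policy optimization]{Convergence of parametric Wasserstein policy optimization at a sharp polynomial rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
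Wasserstein Policy Optimization (WPO) updates the parameters of a stochastic policy by projecting a Wasserstein gradient flow onto the policy class.
Existing convergence results concern the flow before projection, whose rate is in general exponentially small in the inverse of the regularisation parameter $\tau$.
In this paper we analyse the WPO update itself.
For log-linear policies in linear Markov Decision Processes with general state space, we prove that in continuous time it converges to the global optimum at a rate of order $(\tau(1-\gamma))^m$.
Here $\gamma$ is the discount factor and $m$ is the order to which a combination of the features can be flat.
No convexity in the action is assumed, the exponent of $\tau$ cannot be improved in general, and there are problems on which WPO is exponentially faster than the flow it was designed to approximate.
For periodic actions we show that polynomially many inexact steps solve the unregularised problem to any given accuracy.
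The proofs replace the log-Sobolev inequality by an uncertainty principle.
Finally, we show that without the linear structure WPO need not converge, even with an exact critic.
\end{abstract}

\maketitle

\section{Introduction}

In continuous control, a critic provides both the value of an action and the gradient of that value with respect to the action.
Wasserstein Policy Optimization (WPO), proposed by Pfau et al.~\cite{pfau}, uses this gradient to train stochastic policies of arbitrary form.
It is derived in two steps.
One first writes down the Wasserstein gradient flow of the value function over all policies.
One then projects this flow, in the Fisher metric, onto a parametric class.

So far the theory has dealt with the first step.
For Markov Decision Processes (MDPs) with entropy regularisation of strength $\tau>0$, \v{S}i\v{s}ka and Zhang~\cite{siska} showed that regular solutions of the flow converge linearly when the state space is finite.
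Zhu, Gao and Li~\cite{zhu} obtained well-posedness and linear convergence on general state spaces, together with local rates and guarantees for a Langevin discretisation.
In both papers the global rate comes from a log-Sobolev inequality and is exponentially small in $1/\tau$.
This loss disappears in linear-quadratic control~\cite{zhuLQ}, where the problem is convex in the action and the flow preserves Gaussian policies, so that no projection takes place.
In general the projection changes the dynamics, and the question asked in~\cite{siska} remains open for the algorithm.

\vspace{1ex}
\begin{center}
{\em Does the parametric WPO update converge, and how does its rate depend on $\tau$?}
\end{center}
\vspace{1ex}

We answer this for log-linear policies $\pi_\theta(da|s)\propto e^{\theta\cdot\phi(s,a)}\mu(da)$ on a Polish state space.
Suppose that the cost and the transitions are linear in the features $\phi$, and that no non-trivial combination of the features has its first $m$ action derivatives vanishing together.
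Theorem~\ref{thm:flow} shows that WPO in continuous time satisfies
\[
V^{\pi_{\theta_t}}(\rho)-V^*(\rho)\le \exp\big(-C^{-1}(\tau(1-\gamma))^m\,t\big)\,\big(V^{\pi_{\theta_0}}(\rho)-V^*(\rho)\big)\,,
\]
where $\gamma$ is the discount factor and $C$ depends on neither $\tau$ nor $\gamma$.
The $Q$-function may have many local minima in the action.
When the action space is a torus, Theorem~\ref{thm:discrete} gives the same dependence on $\tau$ for the discrete update, with step size and errors polynomially small in $\tau$.
As a result WPO finds an $\varepsilon$-optimal policy of the \emph{unregularised} MDP in a number of steps polynomial in $1/\varepsilon$.
To our knowledge these are the first convergence guarantees for WPO in which the projection is not the identity.

Two further results show that this picture is accurate.
By Theorem~\ref{thm:sharp}, the rate $\tau^m$ is attained for every even $m\ge4$, and there are problems that WPO solves in time $O(\tau^{-4})$ while the unprojected flow needs time $e^{\eta/\tau}$ with $\eta>0$.
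The flow has to carry mass over the barriers of the $Q$-function, whereas the parametrisation extrapolates the slope seen in one well to all the others.
On the other hand, Theorem~\ref{thm:failure} shows that without linearity WPO can follow any prescribed vector field while the objective stays fixed.
In particular it can cycle, although the unprojected flow converges.

Our analysis combines energy dissipation, as in~\cite{siska,zhu}, with the framework that Chen, \v{S}i\v{s}ka and Szpruch~\cite{chen} developed for the plain policy gradient.
From~\cite{chen} we take realisability up to a baseline, the quadratic bound on the value gap, and the use of relative entropy to confine the parameters.
Confinement alone gives only an exponentially small rate, since sublevel sets of the value function contain parameters that are exponentially large in $1/\tau$.
The new step is to observe that small dissipation forces the policy to have small Fisher information, and that such a policy cannot concentrate where the advantage function is flat.
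The latter is an uncertainty principle in the spirit of Fefferman and Phong~\cite{fefferman}.
A related phenomenon is known in score matching, where Poincar\'e inequalities restricted to the sufficient statistics~\cite{koehler} have polynomial constants for polynomial families with bounded parameters~\cite{pabbaraju}.
Fisher projections of Fokker--Planck equations onto exponential families were studied in~\cite{brigo}, and it is classical that exponential moment closures inherit entropy dissipation~\cite{levermore}.

The paper is arranged as follows.
Section~\ref{sec:formulation} sets up the problem and proves the uncertainty principle.
Section~\ref{sec:wpo} derives the WPO update and contains the main results.
Appendix~\ref{app:classical} collects standard facts on regularised MDPs, and Appendix~\ref{app:features} gives examples of admissible features.

\section{Problem formulation and key tools}\label{sec:formulation}

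\subsection{Entropy-regularised MDPs}

Let the state space $S$ be Polish.
Let the action space $A$ be either $\R^d$ or the torus $\T^d=(\R/2\uppi\mathbb Z)^d$, with Lebesgue measure $\lambda$.
We are given a transition kernel $P\in\mathcal P(S|S\times A)$, a bounded measurable cost $c\in B_b(S\times A)$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho\in\mathcal P(S)$.
The reference measure is $\mu=e^{-U}\lambda\in\mathcal P(A)$, where $U\in C^2(A)$ has bounded Hessian and $\nabla U\in L^2(\mu)$.
For a policy $\pi\in\mathcal P(A|S)$ put
\[
V^\pi(s)=\E^\pi_s\sum_{n=0}^\infty\gamma^n\big(c(s_n,a_n)+\tau\KL(\pi|\mu)(s_n)\big)\,,\qquad Q^\pi=c+\gamma PV^\pi\,.
\]
Here $(Pf)(s,a)=\int_S f(s')P(ds'|s,a)$ and $\KL(\pi|\pi')(s)=\KL(\pi(\cdot|s)|\pi'(\cdot|s))$.
We write $V^\pi(\rho)=\int_S V^\pi d\rho$, and $V^*$, $Q^*$, $\pi^*$ for the optimal value function, $Q$-function and policy.
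The unregularised value functions, obtained by taking $\tau=0$, are $V_0^\pi$ and $V_0^*$.

With $P_\pi(ds'|s)=\int_AP(ds'|s,a)\pi(da|s)$, the occupancy measure satisfies
\begin{equation}\label{eq:occupancy}
d^\pi_\rho:=(1-\gamma)\sum_{n=0}^\infty\gamma^n\rho P_\pi^n\ \ge\ (1-\gamma)\rho\,.
\end{equation}
Except in Section~\ref{sec:failure}, we assume that
\[
\|c\|_\infty\le1\,,\qquad 0<\tau\le\min\{\tfrac12,1-\gamma\}\,,\qquad\text{and we set}\quad \sigma:=\tau(1-\gamma)\in[\tau^2,\tau]\,.
\]
This is only a normalisation: multiplying $c$ and $\tau$ by the same positive number rescales time in all the dynamics below.
It implies $\|V^*\|_\infty,\|Q^*\|_\infty\le(1-\gamma)^{-1}$.

\subsection{Log-linear policies}

Given bounded measurable features $\phi:S\times A\to\R^p$, define for $\theta\in\R^p$
\[
\pi_\theta(da|s)=e^{\theta\cdot\phi(s,a)-\Lambda_s(\theta)}\mu(da)\,,\qquad \Lambda_s(\theta)=\ln\int_Ae^{\theta\cdot\phi(s,a)}\mu(da)\,.
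\]
We abbreviate $V^{\pi_\theta}$, $Q^{\pi_\theta}$, $d_\rho^{\pi_\theta}$ to $V^\theta$, $Q^\theta$, $d^\theta_\rho$, and denote the value gap by
\[
\gap(\theta):=V^\theta(\rho)-V^*(\rho)\,.
\]
The variance under $\pi_\theta(\cdot|s)$ is written $\Var_{\theta,s}$.
For a unit vector $e$ and $\ell\ge0$, differentiation in $\ell$ shows that
\begin{equation}\label{eq:KLvar}
\KL(\pi_{\theta+\ell e}|\pi_\theta)(s)=\int_0^\ell t\,\Var_{\theta+te,s}(e\cdot\phi)\,dt\ \le\ \tfrac12\|\phi\|_\infty^2\ell^2\,.
\end{equation}

We use Euclidean norms for tensors.
For $f\in C^m(A)$ let
\[
\nu_m(f):=\inf_{a\in A}\max_{1\le j\le m}|D^jf(a)|\,.
\]

\begin{assumption}[Features of order $m$]\label{ass:features}
For some integer $m\ge2$ we have $\phi(s,\cdot)\in C^{m+1}(A)$ for all $s$, and the action derivatives of $\phi$ up to order $m+1$ are bounded on $S\times A$.
For every $v\neq0$, the set of states $s$ with $\nu_m(v\cdot\phi(s,\cdot))>0$ has positive $\rho$-measure.
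\end{assumption}

Lemma~\ref{lem:examples} shows that, once redundant features are removed, this holds for analytic features on $\T^d$ and for Fourier features on $\R^d$.
For trigonometric polynomials of degree $k$ one can take $m=2k$ in every dimension.

Assumption~\ref{ass:features} is in force for the rest of this section.
Throughout, $C\ge1$ denotes a constant that may change from line to line.
Unless stated otherwise it depends only on $A,\phi,m,\mu,\rho$ and on the numbers $K$ and $M$ introduced later.
In particular it does not depend on $\theta$, $\tau$ or $\gamma$.

\begin{lemma}\label{lem:uniform}
There is $\kappa>0$ such that for every unit vector $v$ the set $S_v:=\{s:\nu_m(v\cdot\phi(s,\cdot))\ge\kappa\}$ satisfies $\rho(S_v)\ge\kappa$.
Moreover
\begin{equation}\label{eq:coefficient}
|v|\le C\|v\cdot\phi+g\|_\infty\qquad\text{for all }v\in\R^p,\ g\in B_b(S)\,.
\end{equation}
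\end{lemma}

\begin{proof}
The function $\nu_m(v\cdot\phi(s,\cdot))$ is measurable in $s$.
On the unit sphere it is bounded by some $B$ and Lipschitz in $v$, uniformly in $s$.
Its $\rho$-integral therefore has a minimum $n_0>0$ over the sphere.
Since $n_0\le\kappa+B\rho(S_v)$, we can take $\kappa=n_0/(1+B)$.
For~\eqref{eq:coefficient}, note that $v\mapsto\sup_{s,a,a'}|v\cdot(\phi(s,a)-\phi(s,a'))|$ is a norm on $\R^p$, bounded by $2\|v\cdot\phi+g\|_\infty$.
\end{proof}

\subsection{An uncertainty principle}

If $\pi\in\mathcal P(A)$ has a positive $C^1$ Lebesgue density $\varrho$, its Fisher information is $J(\pi):=\int_A|\nabla\ln\varrho|^2d\pi$.

\begin{proposition}[Uncertainty principle]\label{prop:uncertainty}
Let $g\in C^{k+1}(A;\R^n)$ satisfy $|D^{k+1}g|\le B$ and $\max_{0\le j\le k}|D^jg|\ge\kappa$ everywhere, where $B,\kappa>0$.
Then there is $C$, depending only on $d,n,k,B,\kappa$, such that for all $\pi$ as above with $J(\pi)<\infty$,
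\[
\int_A|g|^2d\pi\ \ge\ C^{-1}(1+J(\pi))^{-k}\,.
\]
\end{proposition}

\begin{proof}
Fix a finite subset $Z$ of the unit ball of $\R^d$ on which no non-zero polynomial of degree at most $k$ vanishes identically.
By equivalence of norms there is $\eta>0$ such that $\max_{z\in Z}|T(z)|\ge\eta\max_{j\le k}|D^jT(0)|$ for all $\R^n$-valued polynomials $T$ of degree at most $k$.
Apply this to the Taylor polynomial of $z\mapsto g(a+rz)$.
For $0<r\le r_0:=\min\{1,\eta\kappa/(2B)\}$ and every $a\in A$ we get
\[
\max_{z\in Z}|g(a+rz)|\ge\eta\kappa r^k-Br^{k+1}\ge\tfrac12\eta\kappa r^k\,.
\]
Thus, with $\Omega:=\{|g|\ge\frac12\eta\kappa r^k\}$, the sets $\Omega-rz$, $z\in Z$, cover $A$.
One of them has $\pi$-measure at least $1/|Z|$.
On the other hand, for every $z\in Z$,
\[
|\pi(\Omega-rz)-\pi(\Omega)|\le\int_A|\varrho(a-rz)-\varrho(a)|\,\lambda(da)\le r\int_A|\nabla\varrho|\,d\lambda\le r\sqrt{J(\pi)}\,.
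\]
The choice $r=r_0/(2|Z|\sqrt{1+J(\pi)})$ gives $\pi(\Omega)\ge1/(2|Z|)$.
Integrating $|g|^2$ over $\Omega$ proves the claim.
\end{proof}

To apply this to our policies, define
\[
J(\theta):=\int_SJ(\pi_\theta(\cdot|s))\,\rho(ds)\,,\qquad |v|_\theta^2:=\int_S\int_A|\nabla_a(v\cdot\phi)|^2\,\pi_\theta(da|s)\,\rho(ds)\,.
\]
Both are finite, because $\frac{\dd\pi_\theta}{\dd\mu}$ and $\nabla_a\phi$ are bounded and $\nabla U\in L^2(\mu)$.

\begin{lemma}\label{lem:fisher}
For all $\theta,u,v\in\R^p$,
\begin{align}
|v|_\theta^2&\ge C^{-1}(1+J(\theta))^{1-m}|v|^2\,,\label{eq:dirichlet}\\
J(\theta)&\le|\theta+u|_\theta^2+C(1+|u|)\,.\label{eq:fisher}
\end{align}
Furthermore
\begin{equation}\label{eq:crude}
|v|_\theta^2\ge\frac{|v|^2}{C(1+|\theta|)^{m-1}}\,,\qquad
\int_S\Var_{\theta,s}(v\cdot\phi)\,\rho(ds)\ge\frac{|v|^2}{C(1+|\theta|)^{m}}\,,
\end{equation}
and
\begin{equation}\label{eq:theta}
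|\theta|^{1/m}\le C(1+|\theta|_\theta)\,.
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity we may take $|v|=1$.
By Markov's inequality, the states $s\in S_v$ with $1+J(\pi_\theta(\cdot|s))\le2\kappa^{-1}(1+J(\theta))$ have $\rho$-measure at least $\kappa/2$.
At each of them we apply Proposition~\ref{prop:uncertainty} with $g=\nabla_a(v\cdot\phi)$ and $k=m-1$.
This proves~\eqref{eq:dirichlet}.
Taking instead $g=v\cdot\phi-\int_Av\cdot\phi\,d\pi_\theta$ and $k=m$, we get
\begin{equation}\label{eq:variance}
\int_S\Var_{\theta,s}(v\cdot\phi)\,\rho(ds)\ge C^{-1}(1+J(\theta))^{-m}|v|^2\,.
\end{equation}

Next fix $s$, and let $\varrho$ be the Lebesgue density of $\pi=\pi_\theta(\cdot|s)$.
Then
\[
\nabla\ln\varrho=\nabla_a((\theta+u)\cdot\phi)-\nabla_a(u\cdot\phi+U)\,.
\]
Take the scalar product with $\nabla\varrho$ and integrate the last term by parts.
There is no boundary term, since $\varrho\,\nabla_a(u\cdot\phi+U)$ and its divergence are integrable.
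We obtain
\begin{align*}
J(\pi)&=\int_A\nabla\ln\varrho\cdot\nabla_a((\theta+u)\cdot\phi)\,d\pi+\int_A\Delta_a(u\cdot\phi+U)\,d\pi\\
&\le\tfrac12J(\pi)+\tfrac12\int_A|\nabla_a((\theta+u)\cdot\phi)|^2d\pi+C(1+|u|)\,,
\end{align*}
which gives~\eqref{eq:fisher}.
With $u=-\theta$ it reads $J(\theta)\le C(1+|\theta|)$, so~\eqref{eq:crude} follows from~\eqref{eq:dirichlet} and~\eqref{eq:variance}.
Finally, \eqref{eq:dirichlet} with $v=\theta$ and~\eqref{eq:fisher} with $u=0$ give $|\theta|^2\le C(1+|\theta|_\theta^2)^m$, which is~\eqref{eq:theta}.
\end{proof}

The last tool is a quantitative form of the radial unboundedness of relative entropy proved in~\cite{chen}.

\begin{lemma}[Entropy growth]\label{lem:entropy}
We have $\int_S\KL(\pi_\theta|\mu)\,d\rho\to\infty$ as $|\theta|\to\infty$.
If $A=\T^d$, then
\begin{equation}\label{eq:entropy}
\int_S\KL(\pi_\theta|\mu)\,d\rho\ge C^{-1}\ln(2+|\theta|)-C\,,\qquad
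\sup_{s,a}\ln\frac{\dd\pi_\theta}{\dd\mu}(a|s)\le C\ln(2+|\theta|)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(\varepsilon)$ be the supremum of $\mu(|f-y|\le\varepsilon)$ over all $y\in\R$ and all $f=v\cdot\phi(s,\cdot)$ with $|v|=1$ and $s\in S_v$.
We bound $\omega$ by the classical sublevel set argument, see~\cite{carbery}.
Given such an $f$ and a point $a_0$, there are $1\le j\le m$ and a unit vector $e$ with $|\partial_e^jf(a_0)|\ge C^{-1}$.
As $D^{j+1}f$ is bounded, $|\partial_e^jf|\ge C^{-1}$ on a cube of side $C^{-1}$ centred at $a_0$ with an edge parallel to $e$.
Consider a segment in this cube parallel to $e$, and suppose that $\{|f-y|\le\varepsilon\}$ meets it in a set of length $\ell>0$.
This set contains $j+1$ points at mutual distances at least $\ell/(4j)$.
The divided difference of $f-y$ at these points equals a value of $\partial_e^jf/j!$, and its modulus is at most $(j+1)\varepsilon(4j/\ell)^j$.
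Hence $\ell\le C\varepsilon^{1/m}$ for $\varepsilon\le1$.
We integrate over the segments and cover any given compact set by a number of cubes that does not depend on $f$.
Since $\mu$ is tight and has a locally bounded density, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.
On the torus we get $\omega(\varepsilon)\le C\varepsilon^{1/m}$.

Now let $\theta\ne0$, $s\in S_{\theta/|\theta|}$, $\xi=\frac{\dd\pi_\theta}{\dd\mu}(\cdot|s)$ and $N\ge1$.
On $\{\frac14\le\xi\le N\}$ the function $\theta\cdot\phi(s,\cdot)$ varies by at most $\ln(4N)$.
Therefore
\[
\pi_\theta(\xi\le N\,|\,s)\le\tfrac14+N\,\omega\big(\ln(4N)/|\theta|\big)\,.
\]
Whenever the right-hand side is at most $\frac12$, we have $\KL(\pi_\theta|\mu)(s)=\int_A\xi\ln\xi\,d\mu\ge\frac12\ln N-1$.
For each fixed $N$ this happens for all large $|\theta|$.
On the torus it happens for $N=|\theta|^{1/(2m)}$ once $|\theta|\ge C$.
Integrating over $S_{\theta/|\theta|}$ proves both lower bounds.

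For the upper bound, $f=\theta\cdot\phi(s,\cdot)$ is within $C$ of its maximum on a ball of radius $(1+|\theta|)^{-1}$.
Hence $\int_Ae^{f-\max f}d\mu\ge C^{-1}(1+|\theta|)^{-d}$, as required.
\end{proof}

\section{Projected Wasserstein Gradient Flow}\label{sec:wpo}

The flow studied in~\cite{siska,zhu} is
\begin{equation}\label{eq:wgf}
\partial_t\tfrac{\dd\pi_t}{\dd\lambda}=\nabla_a\cdot\Big(\tfrac{\dd\pi_t}{\dd\lambda}\,\nabla_a\big(Q^{\pi_t}+\tau\ln\tfrac{\dd\pi_t}{\dd\mu}\big)\Big)\,.
\end{equation}
In general it leaves the parametric class immediately.
Let $\E_\theta$ denote expectation under $d^\theta_\rho(ds)\pi_\theta(da|s)$, and let $\psi_\theta:=\nabla_\theta\ln\frac{\dd\pi_\theta}{\dd\mu}=\phi-\int_A\phi\,d\pi_\theta$.
WPO chooses the velocity $\dot\theta$ for which $\dot\theta\cdot\psi_\theta$ is the least squares fit of the value of $\partial_t\ln\frac{\dd\pi_t}{\dd\lambda}$ prescribed by~\eqref{eq:wgf} at $\pi_t=\pi_\theta$.
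After an integration by parts the normal equations read $F(\theta)\dot\theta=-b(\theta)$, where
\begin{equation}\label{eq:Fb}
F(\theta):=\E_\theta\big[\psi_\theta\psi_\theta^\top\big]\,,\qquad
b_i(\theta):=\E_\theta\Big[\nabla_a\psi_{\theta,i}\cdot\nabla_a\big(Q^\theta+\tau\ln\tfrac{\dd\pi_\theta}{\dd\mu}\big)\Big]\,.
\end{equation}
With $X:=F^{-1}b$ we arrive at the \emph{WPO flow}
\begin{equation}\label{eq:flow}
\dot\theta_t=-X(\theta_t)\,,
\end{equation}
and at the \emph{WPO update} with step size $h$ and errors $e_n\in\R^p$,
\begin{equation}\label{eq:update}
\theta_{n+1}=\theta_n-h\big(X(\theta_n)+e_n\big)\,.
\end{equation}
For $e_n=0$ this is the update of~\cite[Section~2.3]{pfau}, written for the regularised cost and with states sampled on-policy.
If $S$ is finite and each state has its own parameters, then the occupancy weights cancel and~\eqref{eq:update} is the per-state update written there.
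The deep learning implementation in~\cite{pfau} also approximates $F$ and adds a trust-region penalty; we do not consider these modifications.

\begin{assumption}[Linear MDP]\label{ass:linear}
The space $\mathcal E:=\{v\cdot\phi+g:v\in\R^p,\ g\in B_b(S)\}$ contains $c$, and contains $Pf$ for every $f\in B_b(S)$.
If $A=\R^d$, there is in addition $K<\infty$ with $P(\cdot|s,a)\le K\rho$ for all $(s,a)$.
\end{assumption}

The first part is the usual linear MDP condition, up to terms that do not depend on the action.
For example, any MDP with finitely many states and $A=\T^d$ satisfies it once the actions are perturbed by independent noise whose density is a trigonometric polynomial, the features being trigonometric monomials in each state.
The second part is a uniform version of the coverage condition in~\cite{siska}.
It is not needed on the torus.
Note that a problem on $\R^d$ with Gaussian $\mu$ and $2\uppi$-periodic $c$, $P$, $\phi$ reduces to the torus, since~\eqref{eq:Fb} only involves the image of $\mu$ there.

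\subsection{Convergence analysis}

Let Assumptions~\ref{ass:features} and~\ref{ass:linear} hold.
Then $Q^\theta$ and $Q^*$ belong to $\mathcal E$.
By~\eqref{eq:coefficient} their coefficients with respect to $\phi$ are unique, and we call them $w(\theta)$ and $w^*$.
By Lemma~\ref{lem:classical},
\begin{equation}\label{eq:thetastar}
\pi^*=\pi_{\theta^*}\quad\text{with}\quad\theta^*:=-w^*/\tau\,,\qquad|\theta^*|\le C/\sigma\,.
\end{equation}
Define
\[
v(\theta):=w(\theta)+\tau\theta\,,\qquad D(\theta):=|v(\theta)|_\theta^2\,,\qquad G_{ij}(\theta):=\E_\theta[\nabla_a\phi_i\cdot\nabla_a\phi_j]\,.
\]

\begin{proposition}[Energy dissipation survives the projection]\label{prop:dissipation}
The matrix $F(\theta)$ is invertible for all $\theta$, the vector field $X$ is smooth, and
\begin{equation}\label{eq:identities}
X=F^{-1}Gv\,,\qquad\nabla\gap=\frac{Fv}{1-\gamma}\,,\qquad\nabla\gap\cdot X=\frac{v^\top Gv}{1-\gamma}\ge D\,.
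\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:occupancy} and~\eqref{eq:crude},
\begin{equation}\label{eq:Finverse}
|F(\theta)^{-1}|\le C(1-\gamma)^{-1}(1+|\theta|)^m\,.
\end{equation}
The function $Q^\theta+\tau\ln\frac{\dd\pi_\theta}{\dd\mu}$ differs from $v(\theta)\cdot\phi$ by a function of $s$ alone.
Hence $b=Gv$, and the policy gradient formula of Lemma~\ref{lem:smooth} gives the second identity.
The third follows from the first two, and the inequality from~\eqref{eq:occupancy}.
Lemma~\ref{lem:smooth} and~\eqref{eq:coefficient} show that $F$, $G$ and $w$ are smooth.
\end{proof}

The next proposition takes the place of the log-Sobolev inequality.
It requires no bound on $|\theta|$.

\begin{proposition}[Gradient dominance with a polynomial constant]\label{prop:dominance}
Let $M\ge2$.
If $\gap(\theta)\le M/(1-\gamma)$, then
\[
D(\theta)\ge C^{-1}\sigma^m\,\gap(\theta)\,.
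\]
\end{proposition}

\begin{proof}
If $D(\theta)\ge\tau/(1-\gamma)$, then $D(\theta)\ge\tau\gap(\theta)/M\ge\sigma^m\gap(\theta)/M$.
We may therefore assume that $D(\theta)\le\tau/(1-\gamma)=\tau^2/\sigma$.
We claim that in this case
\begin{equation}\label{eq:claim}
Y:=\sigma(1+J(\theta))\le C\,.
\end{equation}
Take $u=w(\theta)/\tau$ in~\eqref{eq:fisher}, so that $|\theta+u|_\theta^2=D(\theta)/\tau^2\le1/\sigma$.
Together with~\eqref{eq:coefficient} this gives
\begin{equation}\label{eq:Y}
Y\le C\big(1+(1-\gamma)|w(\theta)|\big)\le C\big(1+(1-\gamma)\|Q^\theta\|_\infty\big)\,.
\end{equation}

Suppose that $A=\R^d$.
Since $V^\theta\ge V^*$, we have $0\le Q^\theta-Q^*=\gamma P(V^\theta-V^*)\le K\gap(\theta)$.
Thus $(1-\gamma)\|Q^\theta\|_\infty\le1+KM$, and~\eqref{eq:claim} follows.

Suppose that $A=\T^d$.
By~\eqref{eq:entropy},
\[
(1-\gamma)\|Q^\theta\|_\infty\le1+\tau\sup_s\KL(\pi_\theta|\mu)(s)\le1+C\tau\ln(2+|\theta|)\,.
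\]
Since $\nabla_a(\theta\cdot\phi)=\nabla_a\ln\frac{\dd\pi_\theta}{\dd\lambda}+\nabla U$ and $\nabla U$ is now bounded, we have $|\theta|_\theta^2\le2J(\theta)+C$.
Then~\eqref{eq:theta} gives $\ln(2+|\theta|)\le C(1+\ln(1+J(\theta)))$.
Substituting into~\eqref{eq:Y} and using $\tau\ln(1/\sigma)\le2\tau\ln(1/\tau)\le1$, we find
\[
Y\le C\big(1+\tau\ln(Y/\sigma)\big)\le C\big(2+\max\{\ln Y,0\}\big)\,.
\]
This proves~\eqref{eq:claim} on the torus too.

From~\eqref{eq:claim} and~\eqref{eq:dirichlet} we obtain
\[
D(\theta)\ge C^{-1}\sigma^{m-1}|v(\theta)|^2\,.
\]
It remains to bound the gap by $|v(\theta)|^2$, which we do as in~\cite{chen}.
The proximal policy $\Phi[\pi_\theta]\propto e^{-Q^\theta/\tau}\mu$ is the log-linear policy with parameter $\theta-v(\theta)/\tau$.
The entropy sandwich~\eqref{eq:sandwich} and~\eqref{eq:KLvar} therefore give
\[
\gap(\theta)\le\frac{\tau}{1-\gamma}\sup_s\KL(\pi_\theta|\Phi[\pi_\theta])(s)\le\frac{C|v(\theta)|^2}{\sigma}\,.
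\]
The last two displays complete the proof.
\end{proof}

\begin{theorem}[Global convergence of the WPO flow]\label{thm:flow}
Let Assumptions~\ref{ass:features} and~\ref{ass:linear} hold.
Let $\theta_0\in\R^p$, and let $M\ge2$ satisfy $\gap(\theta_0)\le M/(1-\gamma)$.
Then~\eqref{eq:flow} has a unique global solution, $\theta_t\to\theta^*$, and for all $t\ge0$
\begin{equation}\label{eq:main}
0\le V^{\theta_t}(\rho)-V^*(\rho)\le\exp\big(-C^{-1}(\tau(1-\gamma))^m\,t\big)\,\big(V^{\theta_0}(\rho)-V^*(\rho)\big)\,.
\end{equation}
The constant $C$ depends only on $A,\phi,m,\mu,\rho,M$ and, if $A=\R^d$, on $K$.
\end{theorem}

For $\theta_0=0$, that is, when WPO starts from the reference measure, one can always take $M=2$.
Lemma~\ref{lem:sup} below turns~\eqref{eq:main} into convergence at the same rate uniformly over all states.

\begin{proof}
Since $X$ is smooth, there is a unique maximal solution.
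By~\eqref{eq:identities}, $\frac{d}{dt}\gap(\theta_t)\le-D(\theta_t)\le0$.
As $V^\theta(\rho)\ge-(1-\gamma)^{-1}+\tau\int_S\KL(\pi_\theta|\mu)\,d\rho$, Lemma~\ref{lem:entropy} shows that the solution is bounded, and hence global.
Proposition~\ref{prop:dominance} applies at every $\theta_t$ and gives $\frac d{dt}\gap(\theta_t)\le-C^{-1}\sigma^m\gap(\theta_t)$.
Gronwall's inequality yields~\eqref{eq:main}, and then $\theta_t\to\theta^*$ by Lemma~\ref{lem:sup}.
\end{proof}

\begin{lemma}\label{lem:sup}
There is $C$ such that, whenever $\gap(\theta)<C^{-1}\sigma^{m+1}$,
\[
|\theta-\theta^*|^2+\|V^\theta-V^*\|_\infty\le C\sigma^{-m-1}\gap(\theta)\,.
\]
\end{lemma}

\begin{proof}
We use the equality in~\eqref{eq:sandwich} with~\eqref{eq:occupancy}, and then~\eqref{eq:KLvar} with the integral restricted to $t\le1$.
By~\eqref{eq:crude} and~\eqref{eq:thetastar} this gives
\[
\gap(\theta)\ge\tau\int_S\KL(\pi_\theta|\pi_{\theta^*})\,d\rho\ge C^{-1}\tau\sigma^m\min\{1,|\theta-\theta^*|^2\}\,.
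\]
Under the hypothesis the minimum is less than one, so $|\theta-\theta^*|^2\le C\tau^{-1}\sigma^{-m}\gap(\theta)$.
The same equality and the upper bound in~\eqref{eq:KLvar} give $\|V^\theta-V^*\|_\infty\le C\tau(1-\gamma)^{-1}|\theta-\theta^*|^2$.
The claim follows since $\sigma\le\min\{\tau,1-\gamma\}$.
\end{proof}

\subsection{The discrete update}

A fast flow does not by itself give a fast algorithm.
The matrix $F$ degenerates as $|\theta|\to\infty$, and monotonicity of the value only gives a bound on $|\theta|$ that is exponential in $1/\tau$.
On the torus we can do much better, because the discounted entropy is a second Lyapunov function outside a ball of polynomial radius.
In this subsection constants may also depend on $\gamma$.

\begin{theorem}[Global convergence of the WPO update]\label{thm:discrete}
Let $A=\T^d$ and let Assumptions~\ref{ass:features} and~\ref{ass:linear} hold.
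There are $C$ and $q$, depending only on $d,\phi,m,\mu,\rho,\gamma$, with the following property.
Let $(\theta_n)$ follow~\eqref{eq:update} with $\theta_0=0$, $0<h\le\tau^q$ and $|e_n|\le\delta\le\tau^q$ for all $n$.
Then for all $n\ge0$ we have $|\theta_n|\le\tau^{-q}$ and
\[
\gap(\theta_n)\le\big(1-C^{-1}\tau^mh\big)^n\,\gap(0)+\tau^{-q}\delta^2\,.
\]
\end{theorem}

In particular the exact update converges linearly, with no discretisation bias.
The errors $e_n$ may be random or adversarial.
By~\eqref{eq:Finverse} and the bound on $|\theta_n|$, they are small enough as soon as $F$ and $b$ are estimated to within $\delta$ times a fixed power of $\tau$.

\begin{proof}
\emph{Step 1: entropy decreases for large parameters.}
Let $H^\theta(s):=\E_s^{\pi_\theta}\sum_n\gamma^n\KL(\pi_\theta|\mu)(s_n)$ and $H(\theta):=\int_SH^\theta d\rho$.
This is the value function for zero cost and unit regularisation, and $V^\theta=V_0^\theta+\tau H^\theta$.
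Let $w_0$ and $z$ be the coefficients of $c+\gamma PV_0^\theta\in\mathcal E$ and $\gamma PH^\theta\in\mathcal E$.
By~\eqref{eq:coefficient} and~\eqref{eq:entropy},
\[
|w_0|\le C\,,\qquad|z|\le C\ln(2+|\theta|)\,.
\]
Put $u:=\theta+z$.
Then $v=\tau u+w_0$, and Lemma~\ref{lem:smooth} gives $\nabla H=(1-\gamma)^{-1}Fu$.
Write $\|y\|^2:=(1-\gamma)^{-1}y^\top Gy$, so that $|y|_\theta\le\|y\|\le C|y|$.
By~\eqref{eq:identities} and the Cauchy--Schwarz inequality,
\[
\nabla H\cdot X=(1-\gamma)^{-1}u^\top G(\tau u+w_0)\ge\|u\|\big(\tau\|u\|-C\big)\,.
\]
By~\eqref{eq:theta}, $\|u\|\ge|\theta|_\theta-C|z|\ge C^{-1}|\theta|^{1/m}-C\ln(2+|\theta|)$.
Hence there is $r\le C\tau^{-m}$ such that
\begin{equation}\label{eq:barrier}
\nabla H(\theta)\cdot X(\theta)\ge1\qquad\text{whenever }|\theta|\ge r\,.
\end{equation}

\emph{Step 2: an invariant set of polynomial size.}
Let $\bar H:=\max_{|\theta|\le r+1}H(\theta)$ and $\mathcal K:=\{H\le\bar H\}$.
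The upper bound in~\eqref{eq:entropy} gives $\bar H\le C\ln(1/\tau)$.
Since $H(\theta)\ge\int_S\KL(\pi_\theta|\mu)\,d\rho$, the lower bound gives $|\theta|\le\tau^{-C}$ on $\mathcal K$.
Also $\gap\le2(1-\gamma)^{-1}+\tau\bar H\le C$ on $\mathcal K$.
Proposition~\ref{prop:dominance} therefore shows that
\begin{equation}\label{eq:PLK}
D\ge\beta\,\gap\quad\text{on }\mathcal K\,,\qquad\beta:=C^{-1}\tau^m\,.
\end{equation}

By Lemma~\ref{lem:smooth} and Step~1, each of $|\nabla H|$, $|\nabla^2H|$, $|\nabla^2\gap|$ and $|v|$ is at most $C(1+|\theta|)$.
The matrices $F$ and $G$ are bounded, $F^{-1}$ satisfies~\eqref{eq:Finverse}, and $|v|^2\le C(1+|\theta|)^{m-1}D$ by~\eqref{eq:crude}.
As $\tau\le\frac12$, constants can be absorbed into powers of $1/\tau$.
In view of~\eqref{eq:identities} there is thus $\Gamma=\tau^{-C}\ge2$ such that, within distance one of $\mathcal K$,
\[
\max\big\{|\nabla H|,\,|\nabla^2H|,\,|\nabla^2\gap|,\,|X|+1\big\}\le\Gamma\,,\qquad\max\big\{|X|^2,\,|\nabla\gap|^2\big\}\le\Gamma D\,.
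\]

Let $h,\delta\le\Gamma^{-3}$.
We show by induction that $\theta_n\in\mathcal K$ for all $n$, which is clear for $n=0$.
If $\theta_n\in\mathcal K$, then $|\theta_{n+1}-\theta_n|\le h\Gamma\le1$.
If moreover $|\theta_n|\le r$, then $\theta_{n+1}\in\mathcal K$ by the definition of $\bar H$.
Otherwise Taylor's formula and~\eqref{eq:barrier} give
\[
H(\theta_{n+1})-H(\theta_n)\le-h+h\Gamma\delta+\tfrac12\Gamma^3h^2\le0\,.
\]

\emph{Step 3: descent.}
Write $D_n=D(\theta_n)$.
By Taylor's formula, \eqref{eq:identities} and $\Gamma^2h\le\frac12$,
\begin{align*}
\gap(\theta_{n+1})-\gap(\theta_n)&\le-hD_n+h\delta\sqrt{\Gamma D_n}+\Gamma h^2(\Gamma D_n+\delta^2)\\
&\le-hD_n+\big(\tfrac14hD_n+h\Gamma\delta^2\big)+\big(\tfrac12hD_n+h\Gamma\delta^2\big)
=-\tfrac14hD_n+2h\Gamma\delta^2\,.
\end{align*}
With~\eqref{eq:PLK} this gives $\gap(\theta_n)\le(1-\beta h/4)^n\gap(0)+8\Gamma\delta^2/\beta$.
The theorem follows by taking $q$ large enough.
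\end{proof}

\begin{corollary}[The unregularised problem]\label{cor:unregularised}
In the setting of Theorem~\ref{thm:discrete} there are $q',\varepsilon_0>0$, depending on the same data as $q$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.
If $\tau=\varepsilon^2$, $h=\tau^q$ and $\delta\le\varepsilon^{q'}$, then
\[
\sup_{s\in S}\big(V_0^{\theta_n}(s)-V_0^*(s)\big)\le\varepsilon\qquad\text{for all }n\ge\varepsilon^{-q'}\,.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:classical}, \eqref{eq:entropy} and~\eqref{eq:thetastar}, for all $(s,a)$,
\[
V^*(s)-c(s,a)-\gamma PV^*(s,a)=\tau\ln\tfrac{\dd\pi^*}{\dd\mu}(a|s)\le C\tau\ln(1/\tau)\,.
\]
Iterating this along an arbitrary policy gives $V^*\le V_0^*+C\tau\ln(1/\tau)$.
For $q'$ large and $\varepsilon_0$ small, Theorem~\ref{thm:discrete} gives $\gap(\theta_n)\le\tau^{m+2}$, and Lemma~\ref{lem:sup} then gives $\|V^{\theta_n}-V^*\|_\infty\le C\tau$.
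Since $V_0^{\theta_n}\le V^{\theta_n}$, the quantity to be estimated is at most $C\tau\ln(1/\tau)\le\varepsilon$.
\end{proof}

\subsection{Sharpness and comparison with the unprojected flow}

The remaining results concern problems with a single state and $\gamma=0$, so that $Q^\pi=c$.

\begin{theorem}\label{thm:sharp}
Let $m\ge4$ be even, let $\mu$ be uniform on $A=\T^1$, and let
\[
\phi(a)=\big(\cos2a,\ f(a)\big)\,,\qquad f(a):=\int_0^a\sin^{m-1}x\,dx\,.
\]
Then Assumption~\ref{ass:features} holds with this $m$, and Assumption~\ref{ass:linear} holds for both costs below.
\begin{enumerate}[(i)]
\item Let $c=-\frac12\cos2a$.
Suppose that for some $L,\beta>0$ the WPO flow satisfies $\gap(\theta_t)\le Le^{-\beta t}\gap(\theta_0)$ for all $t\ge0$ and all $\theta_0$ near $\theta^*$.
Then $\beta\le C\tau^m$.
\item Let $c=-\frac12\cos2a+\frac14f$.
There is $\eta>0$ such that, for all small $\tau$, the solution of~\eqref{eq:wgf} started from $\mu$ satisfies
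\[
V^{\pi_t}-V^*\ge\eta\qquad\text{for all }t\le e^{\eta/\tau}\,.
\]
The WPO flow started from $\mu$ satisfies $V^{\theta_t}-V^*\le2e^{-\tau^mt/C}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
As $m-1$ is odd, $f$ is periodic, with $0=f(0)\le f\le f(\uppi)\le2$ and $f(\uppi)>0$.
For $v\ne0$ we have $(v\cdot\phi)'(a)=k(a)\sin a$, where $k(a)=v_2\sin^{m-2}a-4v_1\cos a$.
If $v_1=0$, the zeros of $(v\cdot\phi)'$ have order $m-1$.
If $v_1\ne0$, then $k$ and $\sin$ have no common zero, and at a zero of $k$
\[
k'(a)\sin a=4v_1\big((m-2)\cos^2a+\sin^2a\big)\ne0\,,
\]
so all zeros of $(v\cdot\phi)'$ are simple.
By compactness $\nu_m(v\cdot\phi)>0$ in both cases.
Both costs lie in $\mathcal E$ and are bounded by one.

(i) Here $v(\theta)=\tau(\theta-\theta^*)$, so the Jacobian of $X$ at $\theta^*$ is $\tau F^{-1}G$, with both matrices evaluated at $\theta^*$.
The smallest eigenvalue of $F^{-1}G$ is
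\[
\ell=\min_{y\ne0}\frac{y^\top Gy}{y^\top Fy}\le\frac{\int_A\sin^{2m-2}a\,\pi^*(da)}{\Var_{\pi^*}(f)}\,.
\]
Since $\pi^*\propto e^{-(\sin^2a)/\tau}\mu$, the numerator is at most $C\tau^{m-1}$ by Laplace's method.
The denominator is positive and continuous in $\tau$, and it tends to $f(\uppi)^2/4$ as $\tau\to0$ because $\pi^*\to\frac12(\delta_0+\delta_\uppi)$.
Hence $\ell\le C\tau^{m-1}$.

Let $y$ be an eigenvector for $\ell$ and take $\theta_0=\theta^*+\varepsilon y$.
For fixed $t$, smooth dependence on the initial condition gives $\theta_t=\theta^*+\varepsilon e^{-\tau\ell t}y+o(\varepsilon)$.
The function $\gap$ vanishes together with its gradient at $\theta^*$, where its Hessian is $\tau F$.
Thus $\gap(\theta_t)/\gap(\theta_0)\to e^{-2\tau\ell t}$ as $\varepsilon\to0$.
It follows that $e^{-2\tau\ell t}\le Le^{-\beta t}$ for all $t$, and so $\beta\le2\tau\ell\le C\tau^m$.

(ii) The bound for WPO is Theorem~\ref{thm:flow}.
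The other bound is an instance of classical metastability~\cite{freidlin}, for which we give a short argument.
The solution $\pi_t$ of~\eqref{eq:wgf} is the law of
\[
d\alpha_t=-c'(\alpha_t)\,dt+\sqrt{2\tau}\,dB_t\,,\qquad\alpha_0\sim\mu\,.
\]
We have $c'(\uppi)=0$, $c''(\uppi)=2$ and $c(\uppi)-\min c=f(\uppi)/4$.
Put $E:=c-c(\uppi)$.
For a small fixed $\zeta>0$ there is a closed interval $I$ around $\uppi$ on which $1\le c''\le3$ and at whose endpoints $E=4\zeta$.
On $I$ we have $(c')^2\ge2E\ge0$, so $W:=e^{E/(2\tau)}$ satisfies
\[
\tau W''-c'W'=\Big(\frac{c''}2-\frac{(c')^2}{4\tau}\Big)W\le\sup_{x\ge0}\big(\tfrac32-x\big)e^x\le2\,.
\]
Let $I':=\{a\in I:E(a)\le2\zeta\}$ and let $T$ be the exit time from $I$.
For a starting point $a\in I'$, It\^o's formula gives $e^{2\zeta/\tau}\,\mathbb P_a(T\le t)\le e^{\zeta/\tau}+2t$.
For small $\tau$ and $t\le e^{\zeta/\tau}$ we conclude that $\pi_t(I)\ge\mu(I')/2$.
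Hence
\[
V^{\pi_t}\ge\int_Ac\,d\pi_t\ge\min c+\tfrac18\mu(I')f(\uppi)\,.
\]
Since $V^*=-\tau\ln\int_Ae^{-c/\tau}d\mu\to\min c$ as $\tau\to0$, the claim follows.
\end{proof}

\subsection{Failure of convergence without linearity}\label{sec:failure}

The plain and natural policy gradient flows decrease the objective for every cost.
WPO does not.
Once Assumption~\ref{ass:linear} is dropped, its dynamics can be prescribed independently of the objective.
We impose no normalisation on $c$ and $\tau$ here, and we allow $\tau=0$, which is the case considered in~\cite{pfau}.

\begin{theorem}\label{thm:failure}
Consider a single state and $\gamma=0$.
Let $\tau\ge0$, let $\mu$ be uniform on $A=\T^p\times\T^p$, and let
\[
\phi_i(x,y)=\cos x_i+\cos2y_i\,,\qquad i=1,\dots,p\,,
\]
so that Assumption~\ref{ass:features} holds with $m=2$.
Let $c_0\in C^\infty(A)$, let $Y$ be a smooth vector field on $\R^p$, let $B\subset\R^p$ be a closed ball and let $\varepsilon>0$.
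Then there is a cost $c\in C^\infty(A)$ such that
\begin{enumerate}[(i)]
\item $c$ and $c_0$ give the same value $V^\theta$ for every $\theta\in\R^p$;
\item the WPO velocity $-X$ for the cost $c$ is within $\varepsilon$ of $Y$ in $C^1(B)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\xi_i=\cos x_i$ and $\eta_i=\cos2y_i$.
Under $\pi_\theta$ these $2p$ variables are independent, and $\xi_i$ and $\eta_i$ have the same law.
The vector $\xi$ has density $Z(\theta)^{-1}e^{\theta\cdot z}\omega(z)$ on $(-1,1)^p$, where $\omega(z)=\prod_i(1-z_i^2)^{-1/2}$ and $Z(\theta)$ is the normalising constant.
Let $\xi^{(i)}$ be $\xi$ with its $i$th entry replaced by $\eta_i$.
It has the same law as $\xi$.
For $k_1,\dots,k_p\in C^\infty(\R^p)$ put
\[
c:=c_0+\sum_{i=1}^p\big(k_i(\xi^{(i)})-k_i(\xi)\big)\,.
\]
The sum has mean zero under every $\pi_\theta$, which proves (i).

By the chain rule, $\nabla_a\phi_j\cdot\nabla_a[k_i(\xi)]=(1-\xi_j^2)\,\partial_jk_i(\xi)$, while
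\[
\nabla_a\phi_j\cdot\nabla_a[k_i(\xi^{(i)})]=
\begin{cases}
(1-\xi_j^2)\,\partial_jk_i(\xi^{(i)})\,,&i\ne j\,,\\
4(1-\eta_j^2)\,\partial_jk_j(\xi^{(j)})\,,&i=j\,.
\end{cases}
\]
The terms with $i\ne j$ cancel in expectation.
If $b$ and $b^0$ denote the vector in~\eqref{eq:Fb} for the costs $c$ and $c_0$, then
\[
b_j(\theta)-b^0_j(\theta)=\frac3{Z(\theta)}\int_{(-1,1)^p}e^{\theta\cdot z}(1-z_j^2)\,\partial_jk_j(z)\,\omega(z)\,dz\,.
\]
Given any $\chi_j\in C_c^\infty((-1,1)^p)$, integration in $z_j$ produces a smooth $k_j$ with $3(1-z_j^2)\omega\,\partial_jk_j=\chi_j$.
Then $b_j=b_j^0+\widehat\chi_j/Z$, where $\widehat\chi(\theta):=\int e^{\theta\cdot z}\chi(z)\,dz$.

These Laplace transforms are dense in $C^1(B)$.
Indeed, let $T$ be a polynomial and let $\varphi_n$ be mollifiers with supports shrinking to the origin.
The transform of $T(-\partial)\varphi_n$ is $T\widehat\varphi_n$, which converges to $T$ in $C^1(B)$, and polynomials are dense in $C^1(B)$.
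We can therefore make $(\widehat\chi_j)_j$ as close as we wish to $-Z(FY+b^0)$.
Since $F$ is smooth, invertible and independent of the cost, (ii) follows.
\end{proof}

For example, take $p=2$, $\tau>0$ and $c_0=0$.
The objective is then $V^\theta=\tau\KL(\pi_\theta|\mu)$, whose only critical point is its minimiser $\theta=0$, and the natural gradient flow is $\dot\theta=-\tau\theta$.
Let $Y(\theta)=(1-|\theta|^2)\theta+(-\theta_2,\theta_1)$ and $B=\{|\theta|\le3\}$.
For small $\varepsilon$ the WPO velocity has no zero in the annulus $\{\frac12\le|\theta|\le2\}$ and points strictly inwards on its boundary.
The annulus is then invariant for~\eqref{eq:flow}, and also for the exact update~\eqref{eq:update} with any sufficiently small step.
No trajectory starting in it converges, and by the Poincar\'e--Bendixson theorem the WPO flow has a periodic orbit.

\section{Conclusion}

The projection step decides whether WPO converges and how fast.
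In linear MDPs it replaces the exponentially small rate of the Wasserstein gradient flow by the sharp rate $\tau^m$, and without linearity it can destroy convergence.
Our iteration bounds do not count the cost of sampling from $\pi_\theta$, and we have not optimised the exponent $q$.
Whether polynomially small steps also suffice for non-periodic features on $\R^d$ remains open.

\appendix

\section{Classical results for entropy-regularised MDPs}\label{app:classical}

Let $\Pi_\mu$ be the set of policies for which $\ln\frac{\dd\pi}{\dd\mu}$ is bounded, and write $d^\pi_s$ for $d^\pi_{\delta_s}$.
The following facts are proved in~\cite{kerimkulov} for Polish state and action spaces; see also~\cite[Appendix~A]{siska}.

\begin{lemma}\label{lem:classical}
Let $\tau>0$.
The function $V^*$ is bounded and measurable, and with $Q^*=c+\gamma PV^*$ the policy $\pi^*=e^{-(Q^*-V^*)/\tau}\mu$ is optimal.
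For $\pi\in\Pi_\mu$, the function $V^\pi$ is the unique bounded solution of $V=\int_Ac\,d\pi+\tau\KL(\pi|\mu)+\gamma P_\pi V$.
For $\pi,\pi'\in\Pi_\mu$ and $s\in S$,
\[
V^\pi(s)-V^{\pi'}(s)=\frac1{1-\gamma}\int_S\Big[\int_A\Big(Q^{\pi'}+\tau\ln\frac{\dd\pi'}{\dd\mu}\Big)\,d(\pi-\pi')+\tau\KL(\pi|\pi')\Big](s')\,d^\pi_s(ds')\,.
\]
\end{lemma}

The next lemma is the entropy sandwich of~\cite[Proposition~3.1]{siska}.
We recall the argument to make clear that $S$ need not be finite.

\begin{lemma}
For $\pi\in\Pi_\mu$ let $\Phi[\pi]\propto e^{-Q^\pi/\tau}\mu$.
Then for all $s\in S$,
\begin{equation}\label{eq:sandwich}
\frac\tau{1-\gamma}\int_S\KL(\pi|\pi^*)(s')\,d^\pi_s(ds')=V^\pi(s)-V^*(s)\le\frac\tau{1-\gamma}\int_S\KL(\pi|\Phi[\pi])(s')\,d^{\pi^*}_s(ds')\,.
\end{equation}
\end{lemma}

\begin{proof}
The equality is the last formula of Lemma~\ref{lem:classical} with $\pi'=\pi^*$, because $Q^*+\tau\ln\frac{\dd\pi^*}{\dd\mu}$ does not depend on the action.
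For the inequality, apply the same formula to the pair $(\pi^*,\pi)$.
Up to a function of the state, $Q^\pi+\tau\ln\frac{\dd\pi}{\dd\mu}$ equals $\tau\ln\frac{\dd\pi}{\dd\Phi[\pi]}$.
The square bracket is therefore $\tau\KL(\pi^*|\Phi[\pi])-\tau\KL(\pi|\Phi[\pi])\ge-\tau\KL(\pi|\Phi[\pi])$.
\end{proof}

\begin{lemma}[Policy gradient]\label{lem:smooth}
Let $\|c\|_\infty\le1$ and $\tau\in[0,1]$.
The maps $\theta\mapsto V^\theta$ and $\theta\mapsto d^\theta_\rho$ are smooth in the supremum norm and the total variation norm, respectively.
The first two derivatives of $V^\theta$ are bounded by $C(1+|\theta|)$, with $C$ depending only on $\phi$ and $\gamma$, and
\[
\nabla_\theta V^\theta(\rho)=\frac1{1-\gamma}\,\E_\theta\Big[\psi_\theta\Big(Q^\theta+\tau\ln\frac{\dd\pi_\theta}{\dd\mu}\Big)\Big]\,.
\]
\end{lemma}

\begin{proof}
As $\phi$ is bounded, each $\theta$-derivative of $\pi_\theta(\cdot|s)$ has a density with respect to $\pi_\theta(\cdot|s)$ that is bounded uniformly in $\theta$ and $s$.
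Hence $P_{\pi_\theta}$ and $(I-\gamma P_{\pi_\theta})^{-1}$ are smooth in operator norm, with bounded derivatives of each order.
Similarly, $\KL(\pi_\theta|\mu)(s)=\theta\cdot\nabla\Lambda_s(\theta)-\Lambda_s(\theta)$ and each of its derivatives grow at most linearly in $\theta$, uniformly in $s$.
The regularity statements follow from $V^\theta=(I-\gamma P_{\pi_\theta})^{-1}\big(\int_Ac\,d\pi_\theta+\tau\KL(\pi_\theta|\mu)\big)$ and $d^\theta_\rho=(1-\gamma)\rho(I-\gamma P_{\pi_\theta})^{-1}$.
Differentiating the Bellman equation and using $\int_A\psi_\theta\,d\pi_\theta=0$ gives
\[
(I-\gamma P_{\pi_\theta})\nabla_\theta V^\theta=\int_A\psi_\theta\Big(Q^\theta+\tau\ln\frac{\dd\pi_\theta}{\dd\mu}\Big)\,d\pi_\theta\,,
\]
which implies the formula.
\end{proof}

\section{Features of finite order}\label{app:features}

Call $\phi$ \emph{non-redundant} if there is no $v\ne0$ such that $v\cdot\phi(s,\cdot)$ is constant for $\rho$-almost every $s$.
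This says exactly that the Fisher matrix averaged over $\rho$ is invertible.

\begin{lemma}\label{lem:examples}
Let $\phi$ be non-redundant, with action derivatives of each order bounded on $S\times A$.
Then Assumption~\ref{ass:features} holds
\begin{enumerate}[(i)]
\item with some finite $m$, if $A=\T^d$ and each $\phi(s,\cdot)$ is real analytic;
\item with $m=2k$, if $A=\T^d$ and each $\phi(s,\cdot)$ is a trigonometric polynomial whose frequencies $\xi\in\mathbb Z^d$ satisfy $\sum_i|\xi_i|\le k$;
\item with $m=N$, if $A=\R^d$ and each $\phi(s,\cdot)$ is a linear combination of $e^{\mathrm i\xi_1\cdot a},\dots,e^{\mathrm i\xi_N\cdot a}$, for distinct non-zero $\xi_l\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=v\cdot\phi(s,\cdot)$ be non-constant.

(i) By analyticity, the open sets $\{a:\max_{1\le j\le m}|D^jf(a)|>0\}$ increase to $\T^d$ as $m\to\infty$.
By compactness, $\nu_m(f)>0$ for some $m$.
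Hence the open sets $\{v:\int_S\nu_m(v\cdot\phi(s,\cdot))\,\rho(ds)>0\}$ increase and cover the unit sphere, and one of them contains it.

(ii) This space of trigonometric polynomials has a basis consisting of products over $i$ of factors $1$, $(1-\cos a_i)^{l_i}$ or $(1-\cos a_i)^{l_i-1}\sin a_i$, with $\sum_il_i\le k$.
The leading Taylor terms of these products at the origin are distinct monomials of degree at most $2k$.
So $D^jf(0)\ne0$ for some $1\le j\le2k$.
The space is translation invariant, so the same holds at every point, and $\nu_{2k}(f)>0$ by compactness.

(iii) Write $f=\sum_lf_le^{\mathrm i\xi_l\cdot a}$, and choose a unit vector $e$ for which the numbers $\xi_l\cdot e$ are distinct and non-zero.
The vector $(\partial_e^jf(a))_{j=1}^N$ is the image of $(f_le^{\mathrm i\xi_l\cdot a})_{l=1}^N$ under the invertible matrix $((\mathrm i\xi_l\cdot e)^j)_{j,l}$.
The norm of $(f_le^{\mathrm i\xi_l\cdot a})_l$ is positive and does not depend on $a$, so $\nu_N(f)>0$.
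\end{proof}

\end{document}
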